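# The Exact Convergence Rate of Distributed Stochastic Optimization with Randomly Available Processors

Claude

*Autonomous unpublished manuscript*

***Abstract*—Processors that are shared among concurrent tasks can work on an optimization problem only part of the time. Shi and Eryilmaz modeled this by letting each processor compute a stochastic subgradient with probability p in each round, and proved an O(1/√K) error bound after K rounds. We determine the best possible rate in their model, including its constant. On every connected network, the minimax error for C-Lipschitz convex functions with initial distance R is (1+o(1))ΓRC/√K, where Γ is defined by a last-passage problem on the network. The upper bound comes from a new algorithm, and the lower bound covers all randomized algorithms. For strongly convex functions we determine the constant within a factor of 4. Communication-sliding methods give a coefficient of order p^(−1/2) in this model. When np ≥ 1, we show that Γ has order p^(−1/(2κ+2)) on κ-dimensional tori and order √ln(2/p) on bounded-degree expanders. The characterization extends to random links.**

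## I. Introduction

In distributed stochastic optimization, $n$ processors minimize the average of their private convex functions by computing stochastic subgradients and exchanging messages with neighbors. Shi and Eryilmaz [1] considered processors that also serve other tasks, so that each is available in a given round only with probability $p$. Their main theorem bounds the error of Partially Updated Stochastic Subgradient Descent (PUSSD) after $K$ rounds by

$$\frac1{\sqrt K}\left(\frac{R^2}{2p}+\frac{2(1-p+np+n/2)C^2}{n}+8npAC^2\right).$$

Here $R$ is the initial distance to a solution, $C$ bounds the subgradients, and $A$ is a mixing constant that is exponential in $n$. The coefficient of $1/\sqrt K$ is always at least $\sqrt2RC/\sqrt p$.

The loss of $1/\sqrt p$ looks natural, since each processor computes only about $pK$ subgradients. It can be avoided, because an iterate can move to an available neighbor instead of waiting. The difficulty is that the neighbor holds a different function, and all functions must receive equal weight. We determine exactly how much such movement can gain. Our contributions are as follows.

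- In Section II we introduce Heaviest-Route Stochastic Subgradient Descent (HRSSD). Processors extend competing copies of the iterate and keep the copy with the largest sum of squared stepsizes. A queue at each processor sets its stepsize.
- In Section III we prove that the minimax error is $(1+o(1))\Gamma RC/\sqrt K$ for a network constant $\Gamma\le p^{-1/2}$, and that HRSSD attains it. We also treat strongly convex functions and give a simpler variant with a small lower-order term.
- In Section IV we extend the characterization to random links. This includes the communication-saving rule of [1].
- In Section V we evaluate $\Gamma$ for standard topologies.

### A. Related Works

PUSSD builds on the method of Ram et al. [2]. Wu et al. [3] recently obtained last-iterate rates of optimal order in $K$ for that method when all processors are active. Randomly idle processors were also studied in [4].

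The strongest bounds we know for nonsmooth problems come from the communication-sliding methods of Lan et al. [5] and Scaman et al. [6], extended to time-varying networks in [7]. Their leading term does not depend on the network. With $1/p$ rounds per subgradient, it has order $RC/\sqrt{pK}$ (compare Remark 5 of [6]). Alternatively, aggregating a minibatch over a network of diameter $D$ at every step gives order $RC\sqrt{(D+1/(np))/K}$. On a cycle with $n=1/p$, both coefficients have order $p^{-1/2}$. We show that the optimal order is $p^{-1/4}$.

Tyurin and Richtárik [8] studied optimal time complexities for given computation and communication times. The radius $r$ in our Theorem 3 resembles their equilibrium time. They obtain that time for identical local functions, and their method for different functions crosses the whole network at every step.

Woodworth et al. [9] proved lower bounds in terms of the depth and size of the dependency graph of oracle calls, using a randomly rotated Nemirovski function [10]. We refine their construction by giving each processor its own resolution. Section V shows that the refinement is necessary.

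Our update combines consensus ADMM [11], incremental subgradient steps [12], inexact proximal steps as in [5]–[7], and the averaging weights of [13]. The queue analysis is a quadratic drift argument of MaxWeight type [14]. Keeping the heaviest copy is reminiscent of the longest-chain rule [15] and of main branches of computation trees [16]. To our knowledge, the constant $\Gamma$, the scheduling rule that attains it, and the matching lower bound are new.

### B. Notation

The norm $\|\cdot\|$ is Euclidean. For $a\in\mathbb R_+^n$ we write $|a|=\sum_i a_i$, $\bar a=|a|/n$ and $a^2=(a_i^2)_i$. The all-ones vector is $\mathbf 1$. The set of processors within graph distance $s$ of $i$ is $B(i,s)$.

## II. Model and Basic Algorithm

The network is a connected undirected graph with $n\ge2$ processors and diameter $D$. It solves

$$\min_{x\in\chi}f(x)=\frac1n\sum_{i=1}^n f_i(x),$$

where $\chi\subseteq\mathbb R^d$ is closed and convex and each $f_i$ is convex. Let $x^*$ be a minimizer and $f^*=f(x^*)$. All processors start at $x^0\in\chi$.

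**Assumption 1.** *Given $q\in\chi$, the oracle of Processor $i$ draws a fresh independent sample and returns $g_i(q)$ with $\mathbb Eg_i(q)\in\partial f_i(q)$ and $\mathbb E\|g_i(q)\|^2\le C^2$.*

**Assumption 2.** *Each $f_i$ is $\mu$-strongly convex on $\chi$.*

Assumption 1 is weaker than the almost sure bound in [1]. It implies that $f_i$ is $C$-Lipschitz on $\chi$. When Assumption 2 is not imposed, we set $\mu=0$.

In round $k$, each processor belongs to the active set $I_k$ with probability $p\in(0,1]$, independently of other processors, other rounds and the samples. Each active processor may call its oracle once. All processors may then send messages to their neighbors. After $K$ rounds, Processor $i$ outputs $\hat x_i\in\chi$.

An *aggregation* computes a sum or a maximum over the network and delivers it to every processor. On a breadth-first spanning tree, $\tau=2D$ rounds suffice.

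We describe the update for $f=\sum_iw_if_i$ with positive weights summing to one. Except in Appendix C, $w_i=1/n$. The method runs in phases $t=1,\dots,T$, with parameters $\sigma,\theta_t>0$ and $\nu\ge0$. It maintains a common point $z^t$ and local multipliers $y_i^t$, starting from $z^0=x^0$ and $y_i^0=0$.

A *token* is a pair $(x,P)$, initially $(x^0,P_0)$. In phase $t$, a *step with mass vector* $b\ge0$ replaces it by $(x',P')$, where

$$\begin{aligned}
q&=\arg\min_{v\in\chi}\Big\{\theta_t\sum_i b_i\Big(\langle y_i^{t-1},v\rangle+\frac{\sigma\theta_t}4\|v-z^{t-1}\|^2\Big)+\frac P2\|v-x\|^2\Big\},\\
P'&=P+\nu\theta_t|b|,\qquad x'=q-\frac{\theta_t}{P'}\sum_i b_ig_i(q).
\end{aligned}\tag{1}$$

Computing $q$ takes one projection onto $\chi$. If only $b_i$ is nonzero, Processor $i$ can perform the step alone.

The masses $b_i$ used in one phase will sum to exactly $w_i$. At the end of the phase we set

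$$q_i^t=\frac1{w_i}\sum_{\text{steps of phase }t}b_iq,\qquad z^t=\sum_iw_iq_i^t,\qquad y_i^t=y_i^{t-1}+\sigma\theta_t(q_i^t-z^t).\tag{2}$$

The output is $\hat x=\Theta^{-1}\sum_t\theta_tz^t$, where $\Theta=\sum_t\theta_t$.

Algorithm 1 chooses the steps. The queue $Q_i$ records the mass that Processor $i$ still has to spend.

**Algorithm 1: Heaviest-Route Stochastic Subgradient Descent (HRSSD)**

*Input:* integers $T,h,J,U$, a number $\epsilon\in(0,1/h)$, and the parameters of (1).

In each phase, set $Q=0$ and proceed as follows.

1. Repeat the following *block* $J$ times.
   - Each Processor $i$ adds $1/(nJ)$ to $Q_i$, sets $a_i=\epsilon Q_i$, and takes a copy of the current token with score zero.
   - In each of the next $h$ rounds, every active Processor $i$ applies to its copy the step whose only nonzero mass is $b_i=a_i$. It adds $a_i^2$ to the score and appends its index and the round to the copy's label. Every processor then sends its copy to its neighbors, and keeps the highest-scoring copy among its own and those received. Ties are broken by labels.
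   - An aggregation selects the highest-scoring copy as the new token. Only the steps of this copy are retained. If Processor $i$ performed $M_i$ of them, it subtracts $M_ia_i$ from $Q_i$.
2. Perform one *closing step* with $b=Q$. One aggregation provides $|b|$ and $\sum_ib_iy_i^{t-1}$, and hence $q$. Each processor evaluates $g_i(q)$ at its first activation in the next $U$ rounds. A second aggregation completes (1) and (2).

A processor that misses its closing call, or an expected message of an aggregation, stops sending and outputs $x^0$. The others output $\hat x$. If $T=0$, all processors output $x^0$.

The algorithm does not know future activations. Each message contains at most two vectors and $O(h)$ scalars.

## III. Convergence Results for HRSSD

A *route* of length $h$ is a sequence $i_1,\dots,i_h$ in which $i_{k+1}$ equals $i_k$ or is a neighbor of $i_k$. For $\ell\in\mathbb R_+^n$, define the last-passage value

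$$W_h(\ell)=\max_{\text{routes}}\sum_{k=1}^h\ell_{i_k}\mathbb 1\{i_k\in I_k\}.$$

Cutting a route in two shows that $\mathbb EW_h(\ell)$ is subadditive in $h$. By Fekete's lemma we can define

$$\gamma(\ell)=\lim_{h\to\infty}\frac{\mathbb EW_h(\ell)}h=\inf_h\frac{\mathbb EW_h(\ell)}h,\qquad
\Gamma=\sup_{a\in\mathbb R_+^n\setminus\{0\}}\frac{\bar a}{\sqrt{\gamma(a^2)}}.\tag{3}$$

The function $\gamma$ is convex, positively homogeneous and 1-Lipschitz in the maximum norm. Routes that never move give $\gamma(\ell)\ge p\max_i\ell_i$. Hence $\Gamma\le p^{-1/2}$, and

$$\mathbb EW_h(a^2)\ge h\max\Big\{\frac{\bar a^2}{\Gamma^2},\ \frac pn\|a\|^2\Big\}\quad\text{for every }h.\tag{4}$$

Also $\Gamma^2\ge1/\gamma(\mathbf 1)\ge1$.

Given $\delta\in(0,1/2]$, we choose

$$h=\lceil\tau/\delta\rceil,\quad\epsilon=\delta/h,\quad U=\Big\lceil\frac{\ln(nK^3)}p\Big\rceil,\quad
J=\Big\lceil\max\Big\{\frac{4n^2h}{\delta^3p^2},\frac{U+2\tau}{\delta h}\Big\}\Big\rceil.$$

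A phase then lasts

$$H=J(h+\tau)+U+2\tau=O\Big(\frac{n^2\tau^2}{\delta^5p^2}+\frac{\ln(nK)}{\delta p}\Big)$$

rounds. Put $T=\lfloor K/H\rfloor$ and $V=(1+3\delta)\Gamma^2/(Jh)$.

Let $\mathcal E(K)$ be the infimum over all randomized algorithms of the worst-case value of $\max_i\mathbb E[f(\hat x_i)-f^*]$. The worst case ranges over all dimensions and all instances that satisfy Assumption 1 and $\|x^0-x^*\|\le R$.

**Theorem 1.** *Fix any connected network and any $p\in(0,1]$.*

*(a) Suppose Assumption 1 holds and $\|x^0-x^*\|\le R$. Run Algorithm 1 with $\theta_t=1$, $\nu=0$, $\sigma=\sqrt2C/R$ and $P_0=(C/R)\sqrt{TV}$. Then for every $K$ and $i$,*

$$\mathbb E[f(\hat x_i)-f^*]\le RC\left(\frac{(1+3\delta)\Gamma}{\sqrt K}+\frac{4H}K\right).$$

*(b) The minimax error satisfies*

$$\lim_{K\to\infty}\sqrt K\,\mathcal E(K)=\Gamma RC.$$

*The lower bound holds even with exact subgradients, messages of unlimited size, and advance knowledge of all active sets.*

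*Proof.* See Appendix A. □

**Remark 1.** As $\varepsilon\to0$, accuracy $\varepsilon$ therefore takes $(1+o(1))\Gamma^2R^2C^2/\varepsilon^2$ rounds. The algorithm uses $\Gamma$ only to set $P_0$. If any $\Gamma'\in[\Gamma,p^{-1/2}]$ is used instead, part (a) holds with $\Gamma'$.

The same constant governs strongly convex problems. Define $\mathcal E_\mu(K)$ like $\mathcal E(K)$, with Assumption 2 replacing the distance bound.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. Run Algorithm 1 with $\theta_t=t$, $P_0=\nu=(1-\delta)\mu$ and $\sigma=2\delta\mu/3$. Then for every $K$ and $i$,*

$$\mathbb E[f(\hat x_i)-f^*]\le\frac{C^2}\mu\left(\frac{2(1+2\delta)^4\Gamma^2}K+\frac{13H^2}{\delta K^2}\right).$$

*Moreover,*

$$\frac{\Gamma^2C^2}{2\mu}\le\liminf_{K\to\infty}K\mathcal E_\mu(K)\le\limsup_{K\to\infty}K\mathcal E_\mu(K)\le\frac{2\Gamma^2C^2}\mu.$$

*Proof.* See Appendix B. □

The lower-order terms above are polynomial in $n$ and $1/p$, but they can be large. For moderate $K$, it is better to split the network into clusters with one token each. Let

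$$r=\min\{s\in\mathbb N:\ ps|B(i,s)|\ge1\text{ for all }i\}.$$

Since $|B(i,s)|\ge\min\{s,n\}$, every connected network has $r\le\lceil\max\{p^{-1/2},1/(np)\}\rceil$.

**Theorem 3.** *Suppose Assumption 1 holds and $\|x^0-x^*\|\le R$. The clustered variant described in Appendix C satisfies, for every $K$ and $i$,*

$$\mathbb E[f(\hat x_i)-f^*]\le RC\left(11\sqrt{\frac rK}+\frac{8D}K\right).$$

*Consequently, $\Gamma\le11\sqrt r$.*

*Proof.* See Appendix C. □

Thus the coefficient $p^{-1/2}$ improves to $O(p^{-1/4})$ on every connected network with $n\ge p^{-1/2}$. The term $D/K$ plays the role of the spectral-gap term in [6], and we claim no improvement for it.

## IV. HRSSD with Less Communication Overhead

Shi and Eryilmaz also allow random links, and they propose using a link only when one of its endpoints is active. Both settings are covered by the following assumption. Let $E_k$ be the set of directed links usable in round $k$.

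**Assumption 3.** *The pairs $(I_k,E_k)$ are i.i.d. and independent of the samples. Every processor is active with probability at least $p$. For some $\pi>0$, the links that are usable with probability at least $\pi$ form a strongly connected graph.*

Arbitrary dependence within a round is allowed. A route must now satisfy $i_{k+1}=i_k$ or $(i_k,i_{k+1})\in E_k$, and $\Gamma$ is defined by (3) with these routes.

**Theorem 4.** *Under Assumption 3, Theorems 1 and 2 hold with $\tau=2n\lceil\pi^{-1}\ln(2nK^3)\rceil$.*

*Proof.* Fix an in-tree and an out-tree with a common root in the strongly connected graph. An aggregation uses their at most $2n$ links in turn, giving each a window of $\lceil\pi^{-1}\ln(2nK^3)\rceil$ rounds. It fails with probability at most $K^{-3}$. Hence some aggregation fails with probability at most $K^{-2}$, which Appendices A and B allow for.

Subadditivity and (4) still hold, and copies and information travel exactly along the new routes. The remaining arguments therefore apply unchanged. For fixed $\delta$ we have $H=O(\ln^2K)$, so the limits follow as before. □

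**Proposition 1.** *Suppose processors are active independently with probability $p$, and a link is usable exactly when it has an active endpoint. If the maximum degree is $\Delta$, then*

$$\frac1{ep(\Delta^2+1)}\le\Gamma^2\le\frac1p.$$

*Proof.* Call a round useful for a route if the route moves in that round or is at an active processor. In each useful round $k$, select an active processor from $\{i_k,i_{k+1}\}$, where $i_{h+1}=i_h$. The route does not move between useful rounds, so consecutive selected processors are within distance 2. Since $|B(i,2)|\le\Delta^2+1$,

$$\mathbb P(W_h(\mathbf 1)\ge m)\le n\binom hm\big(p(\Delta^2+1)\big)^m\le n\Big(\frac{ehp(\Delta^2+1)}m\Big)^m.$$

Together with $W_h(\mathbf 1)\le h$, this gives $\gamma(\mathbf 1)\le ep(\Delta^2+1)$. The claim follows from $1/\gamma(\mathbf 1)\le\Gamma^2\le1/p$. □

On bounded-degree networks, this rule therefore forces every algorithm to pay order $p^{-1/2}$. The gain in Theorem 3 requires inactive processors to relay messages.

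## V. Results for Specific Topologies

We return to the model of Section II.

**Proposition 2.**

*(a) On a vertex-transitive graph, $\Gamma^2=1/\gamma(\mathbf 1)$. On the complete graph, $\Gamma^2=1/(1-(1-p)^n)$.*

*(b) On a $\kappa$-dimensional torus with equal sides, $\Gamma^2=\Theta\big(p^{-1/(\kappa+1)}+1/(np)\big)$, with constants depending only on $\kappa$.*

*(c) On a bounded-degree expander, $\Gamma^2=\Theta\big(\ln(2/p)+1/(np)\big)$, with constants depending only on the degree and the expansion.*

*Proof.* For (a), average $a^2$ over the automorphism group. Convexity gives $\gamma(a^2)\ge\gamma(\mathbf 1)\|a\|^2/n\ge\gamma(\mathbf 1)\bar a^2$, with equality at $a=\mathbf 1$. On the complete graph, $W_h(\mathbf 1)$ counts the rounds with $I_k\ne\emptyset$.

The upper bounds in (b) and (c) follow from $\Gamma^2\le121r$. On the torus, $|B(i,s)|\ge\min\{n,(s/\kappa)^\kappa\}$. With vertex expansion $c$, $|B(i,s)|\ge\min\{n/2,(1+c)^s\}$.

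For the lower bounds, first note that $\gamma(\mathbf 1)\le\min\{1,np\}$. Put $\beta(s)=\max_i|B(i,s)|$ and $\Phi(\lambda)=\sum_{s\ge1}\beta(s)e^{-\lambda s}$. If $W_h(\mathbf 1)\ge m$, there are $m$ active processor-round pairs whose consecutive time gaps $s$ sum to at most $h$, with at most $\beta(s)$ choices of the next processor for each gap. Therefore

$$\mathbb P(W_h(\mathbf 1)\ge m)\le nhe^{\lambda h}(p\Phi(\lambda))^{m-1}.$$

It follows that $\gamma(\mathbf 1)\le\lambda/\ln(1/(p\Phi(\lambda)))$ whenever $p\Phi(\lambda)<1$.

On the torus, $\beta(s)\le(3s)^\kappa$, so $\Phi(\lambda)\le c_\kappa\lambda^{-\kappa-1}$. Take $\lambda=(ec_\kappa p)^{1/(\kappa+1)}$. With maximum degree $\Delta$, take $\lambda=\ln(2\Delta+2)$, for which $\Phi(\lambda)\le1$. □

**Remark 2.** The supremum in (3) matters on irregular networks. Attach a path of $n/2$ processors by one end to a clique of $n/2$ processors, with $np\ge2$. The clique gives $\gamma(\mathbf 1)\ge1-1/e$, so the lower bound of [9] has order only $RC/\sqrt K$. Now let $a$ be the indicator of the path. The count above, restricted to the path, applies with $\beta(s)\le3s$ and gives $\Gamma=\Omega(p^{-1/4})$.

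## VI. Conclusion

The asymptotic cost of random availability in nonsmooth convex optimization is exactly the factor $\Gamma$. We attain it with a new algorithm that, unlike PUSSD, uses periodic tree aggregations. The lower bounds let the dimension grow with $K$. The sharp lower-order term, the exact strongly convex constant, and the smooth case are not settled here.

## Appendix A: Proof of Theorem 1

We call the sequence of active sets and usable links the *pattern*. Lemma 1 bounds the error in terms of squared masses, and Lemma 2 bounds those masses. Lemma 3 supplies the hard instances.

**Lemma 1.** *Consider any deterministic schedule of steps (1), applied to one or more tokens, in which the masses $b_i$ sum to $w_i$ in every phase. Let $P_\Sigma$ be the sum of the tokens' initial values of $P$. Suppose that $\theta_1=1$, $0\le\nu\le\mu$, and*

$$\sigma(\theta_{t+1}^2-\theta_t^2)\le2(\mu-\nu)\theta_t\quad\text{for all }t.\tag{5}$$

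*Then*

$$\Theta\,\mathbb E[f(\hat x)-f^*]\le\Big(\frac\sigma4+\frac{P_\Sigma}2\Big)\|x^0-x^*\|^2+\frac{C^2}{2\sigma}+\frac{C^2}2\sum_{\text{steps}}\frac{\theta_t^2|b|^2}{P'}.$$

*Proof.* Write $u=x^*$ and consider a step of phase $t$. The objective defining $q$ is $(P+\sigma\theta_t^2|b|/2)$-strongly convex. Comparing its values at $q$ and $u$ gives

$$\theta_t\sum_ib_i\Big[\langle y_i^{t-1},q-u\rangle+\frac{\sigma\theta_t}4\big(\|q-z^{t-1}\|^2+\|q-u\|^2-\|z^{t-1}-u\|^2\big)\Big]\le\frac P2\big(\|x-u\|^2-\|q-u\|^2\big).$$

Next expand $\|x'-u\|^2$. We use $\langle\mathbb Eg_i(q),q-u\rangle\ge f_i(q)-f_i(u)+\frac\mu2\|q-u\|^2$ and $\mathbb E\|\sum_ib_ig_i(q)\|^2\le|b|^2C^2$. Conditionally on the earlier steps,

$$\theta_t\sum_ib_i\Big[f_i(q)-f_i(u)+\frac{\mu-\nu}2\|q-u\|^2\Big]\le\frac P2\|q-u\|^2-\frac{P'}2\mathbb E\|x'-u\|^2+\frac{\theta_t^2|b|^2C^2}{2P'}.$$

Let $\psi_i^t(q)$ be the sum of the two square brackets. It is convex in $q$ and is the same function throughout phase $t$. Add the two inequalities and sum over all steps. The distances telescope along each token, and Jensen's inequality within each phase yields

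$$\mathbb E\sum_t\theta_t\sum_iw_i\psi_i^t(q_i^t)\le\frac{P_\Sigma}2\|x^0-u\|^2+\frac{C^2}2\sum_{\text{steps}}\frac{\theta_t^2|b|^2}{P'}.\tag{6}$$

Put $e_i^t=q_i^t-z^t$, $F_t=\sum_iw_if_i(q_i^t)$ and $\|y\|_w^2=\sum_iw_i\|y_i\|^2$. By (2), $\sum_iw_ie_i^t=0$ and $\sum_iw_iy_i^t=0$. Hence

$$\sum_iw_i\|q_i^t-z^{t-1}\|^2\ge\|e^t\|_w^2,\qquad\sum_iw_i\|q_i^t-u\|^2=\|e^t\|_w^2+\|z^t-u\|^2,$$

$$\theta_t\sum_iw_i\langle y_i^{t-1},q_i^t-u\rangle+\frac{\sigma\theta_t^2}2\|e^t\|_w^2=\frac{\|y^t\|_w^2-\|y^{t-1}\|_w^2}{2\sigma}.$$

These relations and (5) give

$$\theta_t\sum_iw_i\psi_i^t(q_i^t)\ge\theta_t(F_t-f^*)+\frac{\|y^t\|_w^2-\|y^{t-1}\|_w^2}{2\sigma}+\frac\sigma4\big(\theta_{t+1}^2\|z^t-u\|^2-\theta_t^2\|z^{t-1}-u\|^2\big).\tag{7}$$

Finally, $\Theta^{-1}\sum_t\theta_tq_i^t-\hat x=y_i^T/(\sigma\Theta)$. Convexity and the Lipschitz bound imply

$$\Theta f(\hat x)\le\sum_t\theta_tF_t+\frac C\sigma\|y^T\|_w\le\sum_t\theta_tF_t+\frac{\|y^T\|_w^2+C^2}{2\sigma}.$$

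Sum (7) over $t$ and combine it with this inequality and (6). □

Define the *ideal run* of Algorithm 1 by granting every closing call and every aggregation. Its scores, labels and queues depend only on the pattern. Conditionally on the pattern, the retained steps therefore form a deterministic schedule with fresh samples. The closing step brings the total mass of each processor to exactly $1/n$, so Lemma 1 applies.

**Lemma 2.** *In each phase of the ideal run, the retained steps, including the closing step, satisfy $\mathbb E\sum|b|^2\le V$.*

*Proof.* Let $Q^j$ be the queue vector after block $j$, with $Q^0=0$. Put $\tilde Q^j=Q^{j-1}+\mathbf 1/(nJ)$. Block $j$ uses the masses $a^{(j)}=\epsilon\tilde Q^j$.

By induction over the rounds of a block, each processor holds a copy whose score is the largest weight of a route ending there. The winning score $X_j=\sum_iM_i(a_i^{(j)})^2$ is thus the value $W_h((a^{(j)})^2)$ for that block. The block's pattern is independent of the past, which determines $a^{(j)}$. By (4),

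$$\mathbb E[X_j\mid\text{past}]\ge h\max\Big\{\frac{(\bar a^{(j)})^2}{\Gamma^2},\ \frac{p\epsilon^2}n\|\tilde Q^j\|^2\Big\}.\tag{8}$$

We have $Q_i^j=(1-\epsilon M_i)\tilde Q_i^j$ and $0\le\epsilon M_i\le\delta$. So the queues stay nonnegative, and

$$\|Q^j\|^2\le\|\tilde Q^j\|^2-\frac{2-\delta}\epsilon X_j.\tag{9}$$

Expanding $\|Q^{j-1}\|^2=\|\tilde Q^j-\mathbf 1/(nJ)\|^2$ gives

$$\|\tilde Q^j\|^2\le\|Q^{j-1}\|^2+\frac{2\bar a^{(j)}}{\epsilon J}.$$

Put $X=\sum_j\mathbb EX_j$. Sum the last two inequalities over $j$, and then apply Cauchy–Schwarz and (8):

$$(1-\delta/2)X\le\frac1J\sum_j\mathbb E\bar a^{(j)}\le\Gamma\sqrt{\frac X{Jh}}.$$

Hence $X\le(1-\delta/2)^{-2}\Gamma^2/(Jh)\le(1+2\delta)\Gamma^2/(Jh)$.

It remains to bound the closing step. By (8) and (9), $\mathbb E\|Q^j\|^2\le(1-\delta p/n)\mathbb E\|\tilde Q^j\|^2$. With $s_j=(\mathbb E\|Q^j\|^2)^{1/2}$, Minkowski's inequality gives

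$$s_j\le\Big(1-\frac{\delta p}{2n}\Big)\Big(s_{j-1}+\frac1{J\sqrt n}\Big).$$

Thus $s_J\le2\sqrt n/(\delta pJ)$. By the choice of $J$,

$$\mathbb E|Q^J|^2\le ns_J^2\le\frac{4n^2}{\delta^2p^2J^2}\le\frac\delta{Jh}.$$

Add this to the bound on $X$ and use $\Gamma\ge1$. □

**Proof of part (a).** If $T=0$, the claim follows from $f(x^0)-f^*\le RC$. Let $T\ge1$. Lemmas 1 and 2 bound the expected error of the ideal run by

$$RC\Big(\sqrt{\frac VT}+\frac1{\sqrt2\,T}\Big).$$

The choice of parameters gives

$$V\le1,\qquad H\le(1+2\delta)Jh,\qquad T+1\ge K/H.\tag{10}$$

Since $T^{-1/2}\le(T+1)^{-1/2}+(T+1)^{-1}$ and $T\ge(T+1)/2$, this error is at most

$$RC\Big(\sqrt{\frac{VH}K}+\frac{(1+\sqrt2)H}K\Big)\le RC\Big(\frac{(1+3\delta)\Gamma}{\sqrt K}+\frac{(1+\sqrt2)H}K\Big).$$

In the actual run, some closing call is missed with probability at most $Tne^{-pU}\le K^{-2}$. Including the aggregation failures of Section IV, the total failure probability is at most $2K^{-2}$.

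A processor can receive the result of the last aggregation only if every processor contributed to it, which means that none had stopped earlier. Every output is therefore either the ideal output or $x^0$. Failures add at most $2RC/K^2\le RCH/K$ to the expected error. □

**Lemma 3.** *Let $\ell=a^2$ have positive integer entries, and let $L=\max_i\ell_i$. Fix $\zeta,\rho>0$ and put $N=\lceil(\gamma(\ell)+\zeta)K\rceil+L$. In sufficiently high dimension, let $\chi$ be the ball of radius $\rho$ about $x^0=0$. There are random convex 1-Lipschitz functions $\varphi_i$, with exact subgradient oracles and average $\varphi$, such that:*

*(i) for each $s\in[0,\rho]$, some point $x$ of norm $s$ has $\varphi(x)\le-s\bar a/\sqrt N$;*

*(ii) with probability $1-o(1)$ as $K\to\infty$, uniformly over algorithms, all outputs satisfy $\varphi(\hat x_i)\ge-3N/K^3$.*

*Proof.* Let $v_1,\dots,v_N$ be a uniformly random orthonormal family in $\mathbb R^d$, and let $\eta=K^{-3}$. Define

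$$u_{i,j}=\frac{v_{j+1}+\dots+v_{j+\ell_i}}{a_i},\qquad\varphi_i(x)=\max_{0\le j\le N-\ell_i}\{\langle u_{i,j},x\rangle-3\eta j\}.$$

Each $u_{i,j}$ is a unit vector. The oracle returns $u_{i,j}$ for the smallest maximizing $j$. At $x=-sN^{-1/2}\sum_lv_l$ we have $\langle u_{i,j},x\rangle=-sa_i/\sqrt N$ for all $j$. This proves (i).

For (ii), choose a fixed $h_0$ with $\mathbb EW_{h_0}(\ell)/h_0<\gamma(\ell)+\zeta$. The variable $W_K(\ell)$ is at most a sum of $\lceil K/h_0\rceil$ independent copies of $W_{h_0}(\ell)$. By the law of large numbers, $W_K(\ell)\le N-L$ with probability $1-o(1)$. Fix such a pattern, and fix the internal randomness of the algorithm.

For $k\le K+1$, let $m(i,k)$ be the largest weight collected in rounds $1,\dots,k-1$ by a route with $i_k=i$. Then $m(i,k)\le N-L$. If $i'=i$, or if $i$ can send to $i'$ in round $k$, then

$$m(i',k+1)\ge m(i,k)+\ell_i\mathbb 1\{i\in I_k\}.\tag{11}$$

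Consider an auxiliary run in which the query of Processor $i$ in round $k$ is answered by maximizing only over $j\le m(i,k)$. Given the query, this answer depends only on $v_1,\dots,v_{m(i,k)+\ell_i}$. By induction using (11), the state of Processor $i$ before round $k$ is a function of $v_1,\dots,v_{m(i,k)}$. The same holds for its query $x_{i,k}$, and for its output $x_{i,K+1}$.

Condition on these vectors. Every $u_{i',j}$ with $j\ge m(i,k)$ is uniform on the unit sphere of their orthogonal complement, so

$$\mathbb E\langle u_{i',j},x_{i,k}\rangle^2\le\frac{\rho^2}{d-N}.$$

By Chebyshev's inequality and a union bound, all these inner products are at most $\eta$ in absolute value, except with probability at most

$$\frac{n^2(K+1)N\rho^2}{\eta^2(d-N)}.$$

Choose $d$ so that this is at most $1/K$.

On the good event, write $m=m(i,k)$. In $\varphi_i(x_{i,k})$, each term with $j>m$ is at most $\eta-3\eta(m+1)$, while the term $j=m$ is at least $-\eta-3\eta m$. No index $j>m$ is therefore a maximizer. The true oracle gives the same answers, and by induction the true and auxiliary runs coincide. At any output, the term $j=N-L$ shows that $\varphi_{i'}(\hat x_i)\ge-3\eta N$ for every $i'$. □

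**Proof of part (b).** In part (a), let $K\to\infty$ and then $\delta\to0$. This gives $\limsup\sqrt K\mathcal E(K)\le\Gamma RC$.

For the converse, apply Lemma 3 with $\rho=s=R$ and $f_i=C\varphi_i$. Errors are nonnegative, so every algorithm has expected error at least

$$(1-o(1))\Big(\frac{RC\bar a}{\sqrt N}-\frac{3CN}{K^3}\Big)$$

on the random instance, and hence on some fixed instance. Consequently,

$$\liminf_{K\to\infty}\sqrt K\mathcal E(K)\ge\frac{RC\bar a}{\sqrt{\gamma(a^2)+\zeta}}.$$

Let $\zeta\to0$. By homogeneity and continuity, restricting $a^2$ to positive integer vectors does not change the supremum in (3). □

## Appendix B: Proof of Theorem 2

Strong convexity gives $\mu\|x^0-x^*\|^2\le\langle\bar g,x^0-x^*\rangle$, where $\bar g=\frac1n\sum_i\mathbb Eg_i(x^0)$. Thus $\|x^0-x^*\|\le C/\mu$ and $f(x^0)-f^*\le C^2/\mu$. This settles the case $T=0$.

Let $T\ge1$. Condition (5) holds because $2t+1\le3t$. Every phase has total mass one, so each step of phase $t$ has $P'\ge\nu(1+t(t-1)/2)$. Hence

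$$\frac{\theta_t^2}{2P'}\le\frac{t^2}{\nu(t^2-t+2)}\le\frac{1+1/t}\nu.$$

Also $\sum_{t\le T}(1+1/t)\le(1+\delta)T+1/\delta$. The first two terms in Lemma 1 sum to at most

$$\frac{C^2}\mu\Big(\frac12+\frac3{4\delta}\Big)\le\frac{C^2}{\delta\mu}.$$

Using Lemma 2, $V\le1$ and $\nu\ge\mu/2$, we obtain for the ideal run

$$\frac{T(T+1)}2\,\mathbb E[f(\hat x)-f^*]\le\frac{C^2}\mu\Big(\frac3\delta+\frac{1+\delta}{1-\delta}VT\Big).$$

Now use (10), together with

$$T(T+1)\ge\frac{K^2}{2H^2},\qquad\frac{(1+\delta)(1+2\delta)(1+3\delta)}{1-\delta}\le(1+2\delta)^4.$$

This gives the stated bound with 12 in place of 13. Failures add at most $2C^2/(\mu K^2)$, which fits in the difference. Letting $K\to\infty$ and then $\delta\to0$ gives the bound on the upper limit.

For the lower limit, take $\zeta\in(0,1)$ and apply Lemma 3 with

$$\rho=\zeta C/\mu,\qquad C'=(1-\zeta)C,\qquad f_i(x)=C'\varphi_i(x)+\frac\mu2\|x\|^2.$$

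These functions satisfy Assumptions 1 and 2 on $\chi$, and their oracles can be simulated from those of the $\varphi_i$. For large $K$, the value $s=C'\bar a/(\mu\sqrt N)$ is at most $\rho$. Part (i) of the lemma then gives $f^*\le-(C'\bar a)^2/(2\mu N)$. Part (ii) gives $f(\hat x_i)\ge-O(K^{-2})$ with probability $1-o(1)$. Therefore

$$\liminf_{K\to\infty}K\mathcal E_\mu(K)\ge\frac{(1-\zeta)^2C^2\bar a^2}{2\mu(\gamma(a^2)+\zeta)}.$$

Let $\zeta\to0$ and take the supremum over $a$ as in Appendix A. □

## Appendix C: Proof of Theorem 3

Choose a maximal set of centers with pairwise distances greater than $2r$. Assign each processor to its nearest center, breaking ties by a fixed order of the centers. The cluster $S_c$ of a center $c$ satisfies

$$B(c,r)\subseteq S_c\subseteq B(c,2r).$$

It also contains the shortest paths from its members to $c$. The clusters can therefore operate in parallel.

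Put $w_c=|S_c|/n$ and $\tilde f_c=|S_c|^{-1}\sum_{i\in S_c}f_i$, so that $f=\sum_cw_c\tilde f_c$.

A cluster simulates one oracle call for $\tilde f_c$ in $5r$ rounds. The center broadcasts $q$ in $2r$ rounds. In each of the next $r$ rounds, every active member queries its oracle at $q$. In $2r$ more rounds, the answers are summed at the center and divided by $pr|S_c|$.

The result is an unbiased subgradient of $\tilde f_c$. The number $Z$ of answers is binomial with mean $pr|S_c|\ge1$. The second moment of the result is thus at most

$$C^2\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le2C^2.$$

The clustered variant applies (1) and (2) to the functions $\tilde f_c$, with one token per cluster. In each phase, cluster $c$ performs $m=\lceil2D/(5r)\rceil$ steps, each with the single nonzero mass $b_c=w_c/m$. One aggregation then computes $z^t$. The phase length $H'=5rm+2D$ satisfies

$$H'\le10rm,\qquad H'\le5r+4D.$$

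If $K<H'$, all processors output $x^0$. In this case $K<10r$ or $K<8D$, so the claimed bound exceeds $RC$.

Otherwise, run $T=\lfloor K/H'\rfloor\ge K/(2H')$ phases with $\theta_t=1$, $\nu=0$ and $\sigma=2C/R$. Start the token of cluster $c$ with $P=(\sqrt2C/R)w_c\sqrt{T/m}$. Lemma 1, with $\sqrt2C$ in place of $C$, gives

$$\mathbb E[f(\hat x)-f^*]\le RC\Big(\sqrt{\frac2{mT}}+\frac1T\Big)\le RC\Big(\sqrt{\frac{40r}K}+\frac{10r+8D}K\Big).$$

Since $K\ge5r$, we have $10r/K\le\sqrt{20r/K}$. The bound follows from $\sqrt{40}+\sqrt{20}<11$. Comparing it with Theorem 1(b) as $K\to\infty$ gives $\Gamma\le11\sqrt r$. □
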